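# Resonance Between Low-Rank and Group-Sparse Structures in Robust Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robust multi-task learning (RMTL) writes the weight matrix of $m$ tasks in $d$ dimensions as $L+S$, penalizes $\alpha\|L\|_*+\beta\|S\|_{1,2}$, and reports the non-zero columns of $S$ as outlier tasks. We ask for which parameters this split is determined by the data, and how stably. The answer depends on the arithmetic of $\rho=\beta^2/\alpha^2\in(0,1]$. For full-rank designs, the solution is unique for all responses if and only if $\rho$ is not a fraction $p/q$ with $p\le d$ and $q\le m$. Away from these fractions, the problem has the explicit condition number

$$\Lambda=\sum_{p=1}^{\min(d,\lceil m\rho\rceil)}\frac{p}{\min_{1\le q\le m}|p-q\rho|}.$$

We prove a global quadratic growth bound with constant of order $\Lambda$, and show that this order is attained whenever $\rho$ is bounded away from $1$. It follows that the proximal method and its restarted accelerated version halve the error in $O(\Lambda)$ and $O(\sqrt\Lambda)$ iterations. Both still converge linearly at the exceptional fractions. These results assume no incoherence, no bound on the rank or the number of outliers, and no strict complementarity. We also give a simple, near-optimal rule for choosing the ratio.

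**Categories and Subject Descriptors:** H.2.8 [Database Management]: Database Applications - Data Mining

**General Terms:** Algorithms, Theory

**Keywords:** Multi-task learning, outlier tasks, uniqueness, quadratic growth, tight frames

## 1. INTRODUCTION

Multi-task learning shares information among related tasks, and it can be harmed by tasks that are unrelated to the rest. The RMTL formulation of Chen, Zhou and Ye [6] therefore splits the weight matrix into a low-rank part $L$ and a column-sparse part $S$. Prediction uses only the sum $L+S$. The shared subspace and the list of outlier tasks, however, are read from the two parts separately.

The loss cannot distinguish two splits of the same matrix, and neither penalty is strictly convex. So even with abundant data it is unclear whether the output of RMTL is well defined. It is also unclear whether a solver that has nearly reached the optimal value is near the optimal split. The restricted eigenvalue condition in [6, Assumption 4.1] does not settle this, because its restricted set contains pairs $(\Gamma,-\Gamma)$, where $\Gamma$ has one non-zero column.

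Earlier work handles such questions through assumptions on the instance. Under incoherence, Outlier Pursuit recovers the column space and the outlier set [16, 7], and low-rank plus entrywise-sparse decompositions are unique [5, 13]. Under a spikiness bound, both components can be approximately recovered [1]. In optimization, the standard error bounds for trace norm problems use a strict complementarity condition [17, 8, 9], as does a recent analysis of robust matrix completion [11]. For general trace norm problems, the error bound can fail without that condition [17].

In this paper, we show that for RMTL a condition on the two regularization parameters is enough. We first prove a matrix inequality that limits the cancellation between the two structures (Lemma 4.3). From it we derive a growth bound (Theorem 4.1) and an exact uniqueness criterion, which also covers Outlier Pursuit (Theorem 4.2). We then construct matching examples (Theorem 4.3). Finally, we describe the solution set at the exceptional ratios and obtain linear convergence for all parameters and all full-rank designs (Theorem 4.4).

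The closest mathematical precedent is in frame theory. Dykema and Strawn [10] showed that equal-norm tight frames form a manifold when their size and dimension are coprime, because the trace of a projection is an integer. Casazza, Fickus and Mixon [3] used coprimality to prove local linear convergence of gradient descent on the frame potential. The same integrality underlies our uniqueness criterion. To our knowledge, its role in regularized decomposition is new, as is the sharp constant $\Lambda$.

**Notation** Let $\mathbb N_m=\{1,\dots,m\}$. For a matrix $A$ with columns $a_i$, we write $\|A\|_2$, $\|A\|_F$ and $\|A\|_*$ for the operator, Frobenius and trace norms. We set $\|A\|_{1,2}=\sum_i\|a_i\|_2$ and $\|A\|_{\infty,2}=\max_i\|a_i\|_2$. An unmarked norm of a tuple is the Euclidean norm of all its entries.

## 2. ROBUST MTL FRAMEWORK AND RESONANCE

Task $i\in\mathbb N_m$ has design $X_i\in\mathbb R^{d\times n_i}$ and responses $y_i\in\mathbb R^{n_i}$. Write $\Theta=(L,S)$ and $W=L+S$. For $\alpha,\beta>0$, RMTL minimizes

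$$F(\Theta)=\ell(W)+\alpha\|L\|_*+\beta\|S\|_{1,2},\qquad \ell(W)=\sum_{i=1}^m\frac{\|X_i^Tw_i-y_i\|_2^2}{mn_i}.\tag{1}$$

Let $F^*$ be the minimum and $\Omega$ the solution set, which is non-empty, convex and compact.

Let $a$ and $b$ be the smallest and largest eigenvalues among the matrices $\frac{2}{mn_i}X_iX_i^T$. We call the designs *full-rank* if $a>0$ and *orthogonal* if $a=b=1$. For orthogonal designs, $\ell(W)=\frac12\|W-Y\|_F^2$ up to a constant, and every $Y\in\mathbb R^{d\times m}$ arises from some responses.

Put $\rho=\beta^2/\alpha^2$. If $\rho>1$, every solution has $S=0$, because $\|S\|_*\le\|S\|_{1,2}$. Except in Section 4.4, we therefore assume $\rho\le1$.

**DEFINITION 2.1.** *The ratio $\rho$ is* resonant *if $\rho=p/q$ for some $p\in\mathbb N_d$ and $q\in\mathbb N_m$. Set*

$$K=\min(d,\lceil m\rho\rceil),\qquad \delta_p=\min_{q\in\mathbb N_m}|p-q\rho|,\qquad \Lambda=\sum_{p=1}^K\frac p{\delta_p},\qquad \Lambda^\circ=\sum_{p=1}^{K-1}\frac p{\delta_p}.$$

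For $p\le m\rho$ we have $\delta_p=\operatorname{dist}(p,\rho\mathbb Z)\le\rho/2$, and for all $p\le K$ we have $\delta_p<1$. Hence $\Lambda>1$, and $\Lambda$ is finite exactly when $\rho$ is not resonant.

We measure the size of a pair relative to the penalties by

$$R(\Theta)=\max\left\{\|L\|_2/\alpha,\ \|S\|_{\infty,2}/\beta\right\}.$$

One example shows why fractions matter. Let $p\le d$ and $p\le q\le m$. By Lemma 1 in the Appendix, there is a matrix $\Phi_{p,q}\in\mathbb R^{d\times m}$ with $q$ non-zero columns, each of squared norm $p/q$, such that $\Phi_{p,q}\Phi_{p,q}^T$ is a projection of rank $p$. Then

$$\alpha\|\Phi_{p,q}\|_*=\alpha p,\qquad \beta\|\Phi_{p,q}\|_{1,2}=\alpha p\sqrt{q\rho/p}.\tag{2}$$

At $\rho=p/q$, declaring these $q$ tasks related costs exactly as much as declaring them all outliers.

## 3. ACCELERATED PROXIMAL METHOD

We recall the solvers used in [6] and relate their speed to the growth of $F$. Let $f(\Theta)=\ell(L+S)$, whose gradient is $2b$-Lipschitz, and let $g=F-f$. For a fixed $\gamma\ge2b$, consider

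$$V_k=\Theta_k+\omega_k(\Theta_k-\Theta_{k-1}),\qquad \Theta_{k+1}=\arg\min_\Theta\ g(\Theta)+\frac\gamma2\Big\|\Theta-V_k+\frac1\gamma\nabla f(V_k)\Big\|^2,$$

with $\Theta_{-1}=\Theta_0$ and $\omega_k\in[0,1]$. The proximal method (PM) takes $\omega_k=0$. The accelerated proximal method (APM) takes the coefficients of [2].

The next two lemmas use standard arguments (see, e.g., [15] for restarting). Their proofs are in the Appendix.

**LEMMA 3.1.** *Suppose that $\operatorname{dist}(\Theta,\Omega)^2\le H(F(\Theta)-F^*)$ whenever $\operatorname{dist}(\Theta,\Omega)\le\operatorname{dist}(\Theta_0,\Omega)$. Then PM halves the distance to $\Omega$ every $\lceil2\gamma H\rceil$ iterations. APM, restarted every $\lceil\sqrt{8\gamma H}\rceil$ iterations, halves it between restarts.*

**LEMMA 3.2.** *For any coefficients $\omega_k\in[0,1]$, we have $\|\Theta_k-\Theta_0\|^2\le2k^2(F(\Theta_0)-F^*)/\gamma$. For PM, $k^2$ can be replaced by $k$.*

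## 4. THEORETICAL ANALYSIS

### 4.1 Basic Properties of the Optimal Solution

Let $\mathcal Z=\{Z\in\mathbb R^{d\times m}:\|Z\|_2\le1,\ \|Z\|_{\infty,2}\le\sqrt\rho\}$. For $Z\in\mathcal Z$, define

$$G(\Theta)=\alpha\big(\|L\|_*-\langle Z,L\rangle\big)+\alpha\big(\sqrt\rho\,\|S\|_{1,2}-\langle Z,S\rangle\big).$$

Both terms are non-negative.

**LEMMA 4.1.** *A pair $\widehat\Theta$ is optimal if and only if $Z=-\nabla\ell(\widehat W)/\alpha$ lies in $\mathcal Z$ and $G(\widehat\Theta)=0$. All solutions have the same residuals and the same $Z$. With this $Z$, every $\Theta$ satisfies*

$$F(\Theta)-F^*=\sum_{i=1}^m\frac{\|X_i^T(w_i-\hat w_i)\|_2^2}{mn_i}+G(\Theta)\ \ge\ \frac a2\|W-\widehat W\|_F^2+G(\Theta).\tag{3}$$

PROOF. The criterion says that $\alpha Z$ is a subgradient of each penalty. The residuals are unique because the loss is strictly convex in them. Expanding $\ell$ at $\widehat W$ and using $g(\widehat\Theta)=\alpha\langle Z,\widehat W\rangle$ gives Eq. (3). □

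Given $Z\in\mathcal Z$, we define three linear maps into $\mathbb R^{d\times m}\times\mathbb R^{d\times d}\times\mathbb R^m$. For $W\in\mathbb R^{d\times m}$, symmetric $D\in\mathbb R^{d\times d}$ and $\mu\in\mathbb R^m$, let

$$\iota W=(W,0,0),\qquad J_1D=\big(DZ,\ D(I-ZZ^T)^{1/2},\ 0\big),$$

$$J_2\mu=\Big(Z\operatorname{diag}(\mu),\ 0,\ \big(\mu_i\sqrt{\rho-\|z_i\|_2^2}\big)_{i}\Big).$$

Direct computation gives

$$\|J_1D\|=\|D\|_F,\qquad \|J_2\mu\|=\sqrt\rho\,\|\mu\|_2,\qquad \langle J_1D,J_2\mu\rangle=\langle D,Z\operatorname{diag}(\mu)Z^T\rangle.\tag{4}$$

The next lemma places a nearly optimal pair close to the ranges of $J_1$ and $J_2$. It is an explicit counterpart of the calmness results in [17].

**LEMMA 4.2.** *For any $\Theta$, let $D=(LL^T)^{1/2}$ and $\mu_i=\|s_i\|_2/\sqrt\rho$. Then*

$$\|\iota L-J_1D\|^2+\|\iota S-J_2\mu\|^2\le2R(\Theta)G(\Theta).$$

PROOF. Let $L=\sum_j\sigma_ju_jv_j^T$ be an SVD. Since $u_j^TZv_j\le1$,

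$$\|\iota L-J_1D\|^2=2\sum_j\sigma_j^2(1-u_j^TZv_j)\le2\|L\|_2\big(\|L\|_*-\langle Z,L\rangle\big).$$

Similarly,

$$\|\iota S-J_2\mu\|^2=2\sum_i\mu_i\big(\sqrt\rho\,\|s_i\|_2-z_i^Ts_i\big).$$

Both $\|L\|_2$ and $\max_i\mu_i$ are at most $\alpha R(\Theta)$, which gives the claim. □

Our key lemma bounds the angle between the two ranges, uniformly over $\mathcal Z$. The proof compares step functions on two grids, of spacings $\rho$ and $1$.

**LEMMA 4.3.** *If $\rho$ is not resonant, then for all $Z\in\mathcal Z$ and $\mu\in\mathbb R^m$,*

$$\|Z\operatorname{diag}(\mu)Z^T\|_F^2\le\frac{4\Lambda}{1+4\Lambda}\,\rho\|\mu\|_2^2.$$

PROOF. The left side equals $\sum_{i,j}\mu_i\mu_j(z_i^Tz_j)^2$. After taking absolute values and reordering, we may assume $\mu_1\ge\dots\ge\mu_m\ge0$.

Define $\varphi$ on $(0,\infty)$ by $\varphi=\mu_i$ on $((i-1)\rho,i\rho]$ and $\varphi=0$ beyond $m\rho$. Let $v_p=\int_{p-1}^p\varphi$ for $p\le K$, and $v_p=0$ for $p>K$.

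Let $\lambda_1\ge\dots\ge\lambda_d\ge0$ be the eigenvalues of $Z\operatorname{diag}(\mu)Z^T$. For $p\le d$, let $\Pi$ project onto its first $p$ eigenvectors. The numbers $\|\Pi z_i\|_2^2$ are at most $\rho$, and their sum is at most $p$. Since $\varphi$ is non-increasing,

$$\sum_{j\le p}\lambda_j=\sum_i\mu_i\|\Pi z_i\|_2^2\le\int_0^p\varphi=\sum_{j\le p}v_j.$$

Summation by parts gives $\sum_j\lambda_j^2\le\sum_j\lambda_jv_j$. By the Cauchy-Schwarz inequality,

$$\|Z\operatorname{diag}(\mu)Z^T\|_F^2\le\sum_{p\le K}v_p^2.\tag{5}$$

Let $\psi=v_p$ on $(p-1,p]$. This is the orthogonal projection of $\varphi$ onto the span of the indicators of the first $K$ unit intervals. Hence

$$E:=\int_0^\infty(\varphi-\psi)^2=\rho\|\mu\|_2^2-\sum_{p\le K}v_p^2.\tag{6}$$

The intervals $(p-\delta_p/2,\ p+\delta_p/2)$, for $p\le K$, are disjoint. On the $p$-th one, $\varphi$ is constant by the definition of $\delta_p$, while $\psi$ jumps from $v_p$ to $v_{p+1}$ at the midpoint. Therefore

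$$E\ge\frac14\sum_{p\le K}\delta_p(v_p-v_{p+1})^2.$$

We finish with a weighted Hardy inequality (cf. [14]). Since $v_k=\sum_{p=k}^K(v_p-v_{p+1})$, the Cauchy-Schwarz inequality gives $v_k^2\le4E\sum_{p=k}^K1/\delta_p$. Summing over $k$ yields $\sum_kv_k^2\le4\Lambda E$. Together with Eqs. (5) and (6), this proves the lemma. □

### 4.2 Growth Bound and Uniqueness

**THEOREM 4.1.** *Let $\rho$ be non-resonant and let $\widehat\Theta$ solve Eq. (1). For arbitrary designs and every $\Theta$,*

$$\|\Theta-\widehat\Theta\|^2\le40\Lambda\big(\|W-\widehat W\|_F^2+2R(\Theta)G(\Theta)\big).\tag{7}$$

*If the designs are full-rank, then*

$$\|\Theta-\widehat\Theta\|^2\le80\Lambda\max\{1/a,\ R(\Theta)\}\,\big(F(\Theta)-F^*\big).\tag{8}$$

PROOF. Let $(D,\mu)$ and $(\widehat D,\hat\mu)$ correspond to $\Theta$ and $\widehat\Theta$ as in Lemma 4.2. Put $A=J_1(D-\widehat D)$ and $B=J_2(\mu-\hat\mu)$. Since $G(\widehat\Theta)=0$, that lemma gives

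$$\iota(L-\widehat L)=A+E_1,\qquad \iota(S-\widehat S)=B+E_2,$$

where $\eta^2:=\|E_1\|^2+\|E_2\|^2\le2R(\Theta)G(\Theta)$.

By Eq. (4) and Lemma 4.3, $|\langle A,B\rangle|\le c\|A\|\|B\|$ with $c^2=4\Lambda/(1+4\Lambda)$. Since $1-c\ge(1-c^2)/2\ge1/(10\Lambda)$,

$$\|A\|^2+\|B\|^2\le10\Lambda\|A+B\|^2\le10\Lambda\big(\|W-\widehat W\|_F+\sqrt2\,\eta\big)^2.$$

It follows that

$$\|\Theta-\widehat\Theta\|\le\sqrt\Lambda\big(\sqrt{10}\,\|W-\widehat W\|_F+(\sqrt{20}+1)\eta\big).$$

As $10+(\sqrt{20}+1)^2<40$, the Cauchy-Schwarz inequality gives Eq. (7). Eq. (8) then follows from Eq. (3). □

**THEOREM 4.2.** *Fix any full-rank designs. The following are equivalent.*

1. *The ratio $\rho$ is not resonant.*
2. *RMTL has a unique solution for all responses.*
3. *For every $W\in\mathbb R^{d\times m}$, the Outlier Pursuit problem $\min\{g(L,S):L+S=W\}$ has a unique solution.*

*Moreover, if $\rho$ is not resonant, then for any sample sizes $n_i\ge1$ and any fixed responses, RMTL has a unique solution for Lebesgue-almost all designs.*

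PROOF. Eq. (8) shows that 1 implies 2.

Assume 2 and take an optimal split of $W$. Its optimality condition provides $Z\in\mathcal Z$ at which $G$ vanishes. Since every $X_i$ has rank $d$, we can choose responses with $-\nabla\ell(W)=\alpha Z$. By Lemma 4.1, all optimal splits of $W$ then solve RMTL. This gives 3.

If $\rho=p/q$ is resonant, take $W=Z=\Phi_{p,q}$. By Eq. (2), $G$ vanishes at both $(W,0)$ and $(0,W)$. Both splits are therefore optimal, so 3 implies 1.

The last statement is proved in the Appendix. □

**COROLLARY 4.1.** *Let $\rho$ be non-resonant and the designs full-rank. Let $\widehat\Theta$ and $\widehat\Theta'$ be the solutions for responses $(y_i)$ and $(y_i')$, and let $B$ have columns $\frac2{mn_i}X_i(y_i'-y_i)$. Then*

$$\|\widehat\Theta'-\widehat\Theta\|^2\le40\Lambda\max\{1,\ aR(\widehat\Theta')\}\,\|B\|_F^2/a^2.$$

PROOF. The second objective equals $F-\langle B,W\rangle$ up to a constant. Put $\Delta=\widehat W'-\widehat W$. Applying Eq. (3) to the second objective gives

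$$F(\widehat\Theta')-F^*\le\langle B,\Delta\rangle-\frac a2\|\Delta\|_F^2\le\frac{\|B\|_F^2}{2a}.$$

Now apply Eq. (8). □

### 4.3 Sharpness of the Bound

For orthogonal designs and $R\le1$, the constants in Theorem 4.1 and Corollary 4.1 are $80\Lambda$ and $40\Lambda$. We now bound them from below. The construction chains together small frames, in the spirit of spectral tetris [4].

**THEOREM 4.3.** *Let $\rho$ be non-resonant and the designs orthogonal.*

*(a) If $K\ge2$, there are data $Y\ne Y'$ with solutions $\widehat\Theta=(L,0)$ and $\widehat\Theta'=(0,S)$, both with $R\le1$, such that*

$$\|\widehat\Theta-\widehat\Theta'\|^2\ge\frac{(1-\rho)\Lambda^\circ}8\|Y-Y'\|_F^2.$$

*(b) For any $K$, there are data with solution $\widehat\Theta$ and a point $\Theta\ne\widehat\Theta$, both with $R\le1$, such that*

$$\|\Theta-\widehat\Theta\|^2\ge\frac{(1-\rho)\Lambda}5\big(F(\Theta)-F^*\big).$$

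PROOF. By scaling, assume $\alpha=1$.

**(a)** Let $M=K-1$, so that $M<d$ and $M<m\rho$. Let $t=\lceil1/(1-\rho)\rceil\le2/(1-\rho)$. Partition the integers in $(M/2,M]$ into residue classes modulo $t$. Let $p_1<\dots<p_J$ be the class that maximizes $h=\sum_j1/\delta_{p_j}$. By Lemma 2 in the Appendix,

$$p_1h\ge\frac1{2t}\sum_{M/2<p\le M}\frac p{\delta_p}\ge\frac{\Lambda^\circ}{4t}\ge\frac{(1-\rho)\Lambda^\circ}8.\tag{9}$$

Put $q_j=\lfloor p_j/\rho+1/2\rfloor\le m$ and $p_0=q_0=0$. Then $|p_j-\rho q_j|=\delta_{p_j}<1/2$ for $j\ge1$. Let $I_j=(\rho q_{j-1},\rho q_j]$ and $N_j=q_j-q_{j-1}$.

The interval $I_j$ overlaps at most $N_j$ of the unit intervals $(p-1,p]$. For $j=1$ the count is $\lceil\rho N_1\rceil\le N_1$. For $j\ge2$ we have $N_j\ge t$, so the count is less than $\rho N_j+2\le N_j+1$. All these unit intervals have $p\le M+1\le d$.

Lemma 1 therefore gives a $d\times N_j$ block $Z_j$, with squared column norms $\rho$, such that $Z_jZ_j^T$ is diagonal with $p$-th entry equal to the length of $I_j\cap(p-1,p]$. Concatenate these blocks. If $\rho q_J<p_J$, then $q_J<m$, and we append $\sqrt{\delta_{p_J}}$ times the $p_J$-th coordinate vector. Pad with zero columns to obtain $Z\in\mathbb R^{d\times m}$. The matrix $ZZ^T$ is diagonal, its entries are at most $1$, and its first $p_J$ entries equal $1$. In particular $Z\in\mathcal Z$.

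Let $u_j=h^{-1}\sum_{l\ge j}1/\delta_{p_l}$, so that $u_1=1$ and $u_{J+1}=0$. Let $D$ be diagonal, with $D_{pp}=u_j$ for $p_{j-1}<p\le p_j$ and zeros afterwards. Let $\mu_i=u_j$ on the $j$-th block and $\mu_i=0$ elsewhere. Set

$$L=DZ,\qquad S=Z\operatorname{diag}(\mu),\qquad Y=L+Z,\qquad Y'=S+Z.$$

We have $LL^T=D^2$, so $\|L\|_*=\operatorname{tr}D=\langle Z,L\rangle$. Also $\sqrt\rho\,\|S\|_{1,2}=\rho\sum_i\mu_i=\langle Z,S\rangle$. By Lemma 4.1, $(L,0)$ and $(0,S)$ are the solutions for $Y$ and $Y'$. Both have $R=1$.

Now $\|L-S\|_F^2$ is the squared $L^2$ distance between two step functions. One equals $u_j$ on $(p_{j-1},p_j]$, the other equals $u_j$ on $I_j$, and both vanish afterwards. They differ only between $p_j$ and $\rho q_j$. Hence

$$\|Y-Y'\|_F^2=\|L-S\|_F^2=\sum_j\delta_{p_j}(u_j-u_{j+1})^2=1/h.$$

Since $\|\widehat\Theta-\widehat\Theta'\|^2\ge\|L\|_F^2\ge p_1$, Eq. (9) proves (a).

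**(b)** Call $\|\Theta-\widehat\Theta\|^2/(F(\Theta)-F^*)$ the *quotient* of an example. If $K\ge2$, take the data $Y$ above and $\Theta=(0,S)$. By Eq. (3), $F(\Theta)-F^*=\frac12\|L-S\|_F^2$. The quotient is thus at least $(1-\rho)\Lambda^\circ/4$.

For a second example, let $q$ attain $\delta_K$. Then $q\ge K$, because $\rho\le1$ and $K\le m$. Put

$$s=q\rho/K,\qquad c=\min(1,\sqrt s),\qquad Z=c\,\Phi_{K,q}\in\mathcal Z,\qquad Y=2Z.$$

The pairs $(Z,0)$ and $(0,Z)$ have $R\le1$, and their penalties are $cK$ and $cK\sqrt s$. The smaller penalty equals $\|Z\|_F^2$, so the corresponding pair is the solution.

If $s\ge1/2$, the other pair has quotient

$$\frac{2c}{|1-\sqrt s|}\ge\frac2{|1-s|}=\frac{2K}{\delta_K}.$$

The claim follows, since $\max\{(1-\rho)\Lambda^\circ/4,\ 2K/\delta_K\}\ge(1-\rho)\Lambda/5$.

If $s<1/2$, then $\delta_K<1$ forces $K=1$, so $\Lambda=1/(1-s)<2$. In this case $\Theta=0$ has quotient $2$, which suffices. □

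**COROLLARY 4.2.** *Let $\rho$ be non-resonant and the designs full-rank. From any starting point, the conclusions of Lemma 3.1 hold with*

$$H=80\Lambda\max\big\{1/a,\ R(\widehat\Theta)+\|\Theta_0-\widehat\Theta\|/\beta\big\}.$$

*Conversely, let the designs be orthogonal, let $K\ge2$, and put $k_0=(1-\rho)\gamma\Lambda^\circ/32$. There are data with $R(\widehat\Theta)\le1$, and starting points arbitrarily close to $\widehat\Theta$, from which PM needs at least $k_0$ iterations to halve the error. With any coefficients $\omega_k\in[0,1]$, at least $\sqrt{k_0}$ iterations are needed.*

PROOF. The function $R$ is $(1/\beta)$-Lipschitz, so the upper bound follows from Eq. (8).

For the lower bound, use the data $Y$ of Theorem 4.3(a) and start on the segment from $(L,0)$ to $(0,S)$. The function $G$ vanishes on this segment, so the quotient is constant along it and is at least $(1-\rho)\Lambda^\circ/4$. Halving the error requires $\|\Theta_k-\Theta_0\|\ge\frac12\|\Theta_0-\widehat\Theta\|$. Now apply Lemma 3.2. □

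### 4.4 Resonant Ratios

Here $\alpha,\beta>0$ are arbitrary, which Lemmas 4.1 and 4.2 allow. Let $Z$ be as in Lemma 4.1, and join tasks $i$ and $i'$ when $z_i^Tz_{i'}\ne0$. We call a connected component $T$ a *tight group* if $\|z_i\|_2^2=\rho$ for all $i\in T$ and $P_T=\sum_{i\in T}z_iz_i^T$ is a projection.

Taking traces gives $\rho=\operatorname{rank}(P_T)/|T|$, so tight groups occur only at resonance. This is the integrality argument of [10]. Let $Z_T$ denote $Z$ with the columns outside $T$ set to zero.

**THEOREM 4.4.** *Let the designs be full-rank. There is a solution $(L^0,S^0)$ such that, with sums over the tight groups,*

$$\Omega=\Big\{\Big(L^0-\sum_Tt_TZ_T,\ S^0+\sum_Tt_TZ_T\Big):\ t_T\ge0,\ \sum_Tt_TP_T\preceq\big(L^0(L^0)^T\big)^{1/2}\Big\}.$$

*Moreover, there is a constant $C$, depending on the instance, such that every $\Theta$ satisfies*

$$\operatorname{dist}(\Theta,\Omega)^2\le C\,(1+R(\Theta))\,(F(\Theta)-F^*).$$

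*Consequently, PM and APM restarted as in Lemma 3.1 converge linearly to $\Omega$ for all parameters, responses and starting points.*

The proof is in the Appendix.

## 5. EXAMPLES AND PARAMETER SELECTION

All examples in this section are analytic. We report no numerical experiments.

### 5.1 Demonstration of Non-Unique Structures

Resonance does not require specially arranged task vectors. It also occurs for random tasks that share a subspace.

**PROPOSITION 5.1.** *Let the designs be orthogonal, and fix $r\le d$ and $\beta,c>0$. Draw the columns of $Y$ independently from a rotation-invariant distribution on an $r$-dimensional subspace, with norms at least $\beta+c$. Take $\rho=r/m$. Almost surely, for all large $m$, RMTL has two solutions whose low-rank parts differ by a vector of norm $c/2$ in every column.*

The proof is in the Appendix.

### 5.2 Sensitivity to the Regularization Parameters

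**Effect on the Regularization Path** For full-rank designs, uniqueness and local boundedness make the solution continuous in $(\alpha,\beta)$ away from resonance. The path can therefore jump only on finitely many rays, and these rays do not depend on the data.

Each ray carries a jump for some data. Take orthogonal designs and $Y=2\alpha\Phi_{p,q}$. By Lemma 4.1, no task is flagged when $\rho$ is slightly above $p/q$. When $\rho$ is slightly below $p/q$, all $q$ non-zero tasks are flagged and $L=0$.

**Choice of the Ratio** Round parameter values are often resonant. The synthetic experiment of [6] has $m=30$ and $(\alpha,\beta)=(50,10)$, so $\rho=1/25$. Its study on the School data has $d=27$, $m=139$, $\beta=100$ and $\alpha=50j$, which is resonant for every $j=2,\dots,10$. This does not show that the reported solutions were non-unique. It shows that these parameters admit no guarantee for all data. A small shift provides one.

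**PROPOSITION 5.2.** *Every $\rho\le1$ satisfies $\Lambda\ge K(K-1)/\rho$. Conversely, for $N\in\mathbb N_m$, let $K_0=\min(d,\lceil m/N\rceil)$ and choose*

$$\alpha^2/\beta^2=N+\frac1{2K_0}.$$

*Then $\Lambda\le2K(K+1)/\rho$ and $\Lambda\le5mK_0$.*

PROOF. The lower bound follows from $\delta_p\le\rho/2$ for $p<K$.

For the stated choice, $K\le K_0$. Also $m\rho\ge(K_0-1)(1-\frac1{2K_0})>K_0-2$, so $K_0\le K+1$. For $p\le K_0$,

$$\delta_p\ge\rho\operatorname{dist}(p/\rho,\mathbb Z)=\frac{\rho p}{2K_0}.$$

Hence $\Lambda\le2KK_0/\rho\le2K(K+1)/\rho$. Since $K_0N\le2m$, we also have $\Lambda\le2K_0^2N+K_0\le5mK_0$. □

For $m=30$ and $d=60$, the rule replaces $\alpha^2/\beta^2=25$ by $25.25$. This changes $\alpha$ by half a percent and lowers $\Lambda$ from infinity to $101+101/41<104$.

## 6. CONCLUSION

We have shown that the worst-case uniqueness and conditioning of the RMTL split are governed by how well fractions $p/q$, with $p\le d$ and $q\le m$, approximate $\beta^2/\alpha^2$. For full-rank designs, the proximal solvers converge linearly on every instance, and the rate is explicit away from resonance.

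Three gaps remain. Our lower bounds lose a factor $1-\rho$. The lower bounds for response sensitivity and iteration counts omit the last term of $\Lambda$, although the growth lower bound includes it. For rank-deficient designs, we prove almost-sure uniqueness and Eq. (7), but no convergence rate.

## APPENDIX

### Proof of Lemma 3.1

PROOF. Let $r_0=\operatorname{dist}(\Theta_0,\Omega)>0$. By [2, Theorems 3.1 and 4.4], $F(\Theta_k)-F^*$ is at most $\gamma r_0^2/(2k)$ for PM and at most $2\gamma r_0^2/(k+1)^2$ for APM. At the stated $k$, this gives $H(F(\Theta_k)-F^*)\le r_0^2/4$.

Suppose $\operatorname{dist}(\Theta_k,\Omega)>r_0/2$. The segment from $\Theta_k$ to its projection on $\Omega$ contains a point at distance $r_0/2$ from $\Omega$. By convexity, its objective value is strictly below $F(\Theta_k)$, which contradicts the growth assumption. The argument can now be repeated from $\Theta_k$. □

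### Proof of Lemma 3.2

PROOF. By [2, Lemma 2.3], every $U$ satisfies

$$F(\Theta_{k+1})+\frac\gamma2\|\Theta_{k+1}-U\|^2\le F(U)+\frac\gamma2\|V_k-U\|^2.$$

Taking $U=\Theta_k$ shows that $F(\Theta_k)+\frac\gamma2\|\Theta_k-\Theta_{k-1}\|^2$ is non-increasing. Each squared step length is therefore at most $2(F(\Theta_0)-F^*)/\gamma$, which gives the first claim. For PM, telescoping bounds the sum of the squared step lengths by the same quantity. The Cauchy-Schwarz inequality gives the second claim. □

### Proof of the Last Statement of Theorem 4.2

PROOF. Write $F_X$ for the objective with designs $X=(X_i)$, and $F^*(X)$ for its minimum. All solutions lie in the compact set $\{g\le\ell(0)\}$, which does not depend on $X$. Thus $F^*$ is locally Lipschitz, and by Rademacher's theorem it is differentiable almost everywhere.

Fix a point $X$ of differentiability and a solution $\widehat\Theta$. The function $X'\mapsto F_{X'}(\widehat\Theta)-F^*(X')$ is non-negative and vanishes at $X$. Hence

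$$\nabla_{X_i}F^*(X)=\frac2{mn_i}\hat w_ir_i^T,\qquad r_i=X_i^T\hat w_i-y_i.$$

The residual $r_i$ is common to all solutions. If $r_i\ne0$, this identity determines $\hat w_i$. If $r_i=0$, then $z_i=0$, and Lemma 4.2 gives $\hat w_i=(\widehat D+\hat\mu_iI)z_i=0$. So $\widehat W$ is unique, and Eq. (7) shows that $\widehat\Theta$ is unique. □

### Proof of Theorem 4.4

PROOF. We first solve $J_1D=J_2\mu$. This equation says that

$$Dz_i=\mu_iz_i,\qquad D=DZZ^T,\qquad \mu_i(\rho-\|z_i\|_2^2)=0\qquad(i\in\mathbb N_m).$$

Since $D$ is symmetric, $\mu$ has a constant value $\mu_T$ on each connected component $T$. Then $D=\sum_T\mu_T\sum_{i\in T}z_iz_i^T$, and the summands have orthogonal ranges. If $\mu_T\ne0$, the equations force $T$ to be tight. Conversely, $(P_T,\mathbf 1_T)$ solves them for every tight group. So these pairs span all solutions of $J_1D=J_2\mu$.

The matrix $\widehat W$ is unique by Eq. (3). Let

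$$\mathcal Y=\{(D,\mu):D\succeq0,\ \mu\ge0,\ J_1D+J_2\mu=\iota\widehat W\}.$$

For $(D,\mu)\in\mathcal Y$, we have $D=DZZ^T$ and $\mu_i(\rho-\|z_i\|_2^2)=0$. The pair $(DZ,Z\operatorname{diag}(\mu))$ therefore has $G=0$ and sum $\widehat W$, so it lies in $\Omega$. By Lemma 4.2, every solution arises in this way.

Take an element of $\mathcal Y$ and, for each tight group, add $(\min_{i\in T}\mu_i)(P_T,-\mathbf 1_T)$. The result $(D^0,\mu^0)$ lies in $\mathcal Y$, and $\mu^0$ has a zero in every tight group. Define

$$\xi(t)=\Big(D^0-\sum_Tt_TP_T,\ \mu^0+\sum_Tt_T\mathbf 1_T\Big).$$

Then $\mathcal Y$ consists of the points $\xi(t)$ with $t\ge0$ and $\sum_Tt_TP_T\preceq D^0$. We call such $t$ feasible. The feasible set is bounded. Since $P_TZ=Z_T$, the description of $\Omega$ follows.

For the growth bound, let $(D,\mu)$ correspond to an arbitrary $\Theta$ as in Lemma 4.2. Put $\epsilon^2=\|W-\widehat W\|_F^2+2R(\Theta)G(\Theta)$. All constants below depend only on the instance.

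Lemma 4.2 gives $\|J_1D+J_2\mu-\iota\widehat W\|=O(\epsilon)$. By the first paragraph, $\|(D,\mu)-\xi(t)\|=O(\epsilon)$ for some real vector $t$. We make $t$ feasible by three changes, each of size $O(\epsilon)$.

1. Since $\mu\ge0$ and $\mu^0$ has a zero in $T$, we have $t_T\ge-O(\epsilon)$. Set the negative entries to zero. As $D\succeq0$, we now have $\sum_Tt_TP_T\preceq D^0+O(\epsilon)I$.
2. If $P_Tv\ne0$ for some $v\in\ker D^0$, testing this inequality on $v$ gives $t_T=O(\epsilon)$. Set these entries to zero as well.
3. The remaining sum has range inside that of $D^0$, so it is at most $(1+C'\epsilon)D^0$ for some constant $C'$. Hence $t'=t/(1+C'\epsilon)$ is feasible, and $t-t'=C'\epsilon t'=O(\epsilon)$.

Thus $(D,\mu)$ is within $O(\epsilon)$ of $\mathcal Y$. By Lemma 4.2, $\Theta$ is within $O(\epsilon)$ of $\Omega$. Eq. (3) gives the growth bound, and Lemma 3.1 gives linear convergence. □

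### Proof of Proposition 5.1

PROOF. Identify the subspace with $\mathbb R^r$, and denote the columns of $Y$ by $v_i$. For symmetric $A$, let

$$\phi(A,v)=\max_{\|u\|_2=1}\big(u^Tv-\tfrac12u^TAu\big)-\|v\|_2.$$

This function is convex in $A$, is $\frac12$-Lipschitz in the operator norm, and vanishes at $A=0$.

Let $A\ne0$ have trace zero. The choice $u=v/\|v\|_2$ gives the lower bound $-\frac12u^TAu$, which has mean zero. The bound is strict unless $u$ is an eigenvector of $A$, an event of probability zero. Hence $\mathbb E\,\phi(A,v)>0$.

Apply the uniform law of large numbers on the sphere $\|A\|_2=c/4$ of trace-zero matrices. By convexity, almost surely for all large $m$, the function $\sum_i\phi(A,v_i)$ has a trace-zero minimizer with $\|A\|_2\le c/4$. For $r=1$, simply take $A=0$.

Let $u_i$ attain the maximum in $\phi(A,v_i)$. The Lagrange condition gives $v_i=(A+\nu_iI)u_i$, where

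$$\nu_i=\|v_i\|_2+\phi(A,v_i)-\tfrac12u_i^TAu_i\ge\|v_i\|_2-\|A\|_2\ge\beta+3c/4.$$

Thus $A+\nu_iI\succ0$, so the maximizer is unique and $\nabla_A\phi(A,v_i)=-\frac12u_iu_i^T$. Stationarity among trace-zero matrices gives $\sum_iu_iu_i^T=(m/r)I$.

Set $z_i=\sqrt\rho\,u_i$, so that $ZZ^T=I$ on the subspace. For $\tau\in[c/4,3c/4]$, set

$$l_i=(A+\tau I)u_i,\qquad s_i=(\nu_i-\beta-\tau)u_i.$$

Then $Y-L-S=\alpha Z$. Also $G(L,S)=0$, because $A+\tau I\succeq0$ and $\nu_i-\beta-\tau\ge0$. By Lemma 4.1, all these pairs are solutions. The two endpoints prove the claim. □

**LEMMA 1.** *Let $\lambda\in\mathbb R^d$ be non-negative with at most $N$ non-zero entries. There is a $d\times N$ matrix $Z$ with $ZZ^T=\operatorname{diag}(\lambda)$ whose columns all have squared norm $\frac1N\sum_p\lambda_p$.*

PROOF. Pad the non-zero entries of $\lambda$ with zeros to a vector $\lambda'\in\mathbb R^N$. By the Schur-Horn theorem [12], there is an orthogonal $V$ such that $V^T\operatorname{diag}(\lambda')V$ has constant diagonal. Place the non-zero rows of $\operatorname{diag}(\lambda')^{1/2}V$ in the corresponding rows of $Z$, and set the other rows to zero. □

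**LEMMA 2.** *If $\rho$ is not resonant and $1\le M<K$, then*

$$\sum_{M/2<p\le M}\frac p{\delta_p}\ge\frac12\sum_{p\le M}\frac p{\delta_p}.$$

PROOF. In this range $\delta_p=\operatorname{dist}(p,\rho\mathbb Z)$. For $\tau>0$, the set of positive integers

$$A_\tau=\{p:\ \tau\operatorname{dist}(p,\rho\mathbb Z)\le p\}$$

is closed under addition. If $A_\tau\cap[1,M/2]$ is non-empty, adding its largest element maps it injectively into $A_\tau\cap(M/2,M]$. So the second set is always at least as large as the first. Integrating over $\tau\in(0,\infty)$ proves the lemma. □
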